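\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\var}{\mathtt{var}}
\newcommand{\cla}{\mathtt{cla}}
\newcommand{\pend}{\mathtt{pend}}
\newcommand{\bigoh}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{On \#SAT and MaxSAT along a $k$-interval Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gaspers, Papadimitriou, S\ae ther and Telle showed that \#SAT and weighted \textsc{MaxSAT} can be solved in time $\bigoh(m^34^k(m+n))$ on a CNF formula with $m$ clauses and $n$ variables that is given with a $k$-interval ordering. We give a short, self-contained proof, which also lowers the bound to $\bigoh(m^22^kn)$; both bounds count arithmetic at unit cost. The reason is that, when the variables are assigned from the highest to the lowest, the set of undecided clauses can take only $m2^k+1$ values at each step. Separately, we show how to find in polynomial time the least $k$ for which a given order of the variables extends to a $k$-interval ordering.
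\end{abstract}

\section{Introduction}

Counting the satisfying assignments of a CNF formula (\#SAT) and maximizing the total weight of its satisfied clauses (weighted \textsc{MaxSAT}) are hard problems, but a linear structure in the formula can make them easy. S\ae ther, Telle and Vatshelle \cite{STV} solved both in polynomial time when the incidence graph is an \emph{interval bigraph}, that is, when variables and clauses can be drawn as intervals so that each clause meets exactly its own variables. Gaspers, Papadimitriou, S\ae ther and Telle \cite{GPST} allowed each clause to meet up to $k$ further variables. Their main theorem says that, given a so-called $k$-interval ordering as a certificate, both problems can be solved in time $\bigoh(m^34^k(m+n))$ for $m$ clauses and $n$ variables.

Their proof goes through a parameter called $\mathtt{ps}$-width. It expands each clause into up to $2^k$ clauses, bounds the $\mathtt{ps}$-width of the expanded formula by a lemma of \cite{STV}, and carries this bound back to the original formula, cut by cut. It then calls the dynamic program of \cite{STV}. The tables of that program are indexed by \emph{pairs} of clause sets: one records what the past has satisfied, and the other what the future is expected to satisfy. For counting, one could instead pass the expanded formula to an algorithm for the larger class of $\beta$-acyclic formulas. This takes either a weighted elimination procedure with a delicate analysis of bit sizes \cite{BCM}, or a recursive decomposition into connected components \cite{Capelli}.

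How much of this does the theorem need? We show that one pass over the variables of the original formula is enough. Our contributions are as follows.
\begin{enumerate}
\item Given a $k$-interval ordering, we solve \#SAT and weighted \textsc{MaxSAT} in time $\bigoh(m^22^kn)$, with unit-cost arithmetic (Theorem~\ref{main}). The proof is one counting argument followed by a path computation in an acyclic digraph. It uses no clause expansion, no width parameter, no expectation about the future, and no outside result.
\item Given only an order of the variables, we insert the clauses in polynomial time so as to minimize $k$ (Theorem~\ref{insert}). This answers the first question in the discussion section of the arXiv version of \cite{GPST}. It is not needed for (1).
\end{enumerate}

The closest earlier argument is that of Bova and Slivovsky \cite{BS}, for formulas in which every clause consists of consecutive variables. Our digraph is essentially their level-by-level construction of an ordered binary decision diagram, with weights added. We also borrow from them the idea that, among clauses with nested sets of assigned variables, the largest unsatisfied one determines the status of the others. Related arguments appear in \cite{STV} and in the work of Capelli \cite{Capelli}, who also branches on the variables in reverse order. Our factor $2^k$ is the counterpart of the clause expansion in \cite{GPST}. What we add is the observation that, read from the top, a $k$-interval ordering nests \emph{all} undecided clauses, on both sides of the cut, with at most $k$ exceptions per clause. This is why one clause set can do the work of a pair.

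\subsection*{Definitions and Background}

A formula has a set $\cla$ of $m\ge1$ clauses and a set $\var$ of $n\ge1$ variables. For \textsc{MaxSAT} each clause has a weight, and $w(L)$ is the total weight of $L\subseteq\cla$.

\begin{definition}[\cite{GPST}]\label{def}
Let $<$ be a total order of $\cla\cup\var$. Call a variable $x$ a \emph{gap} of a clause $C$ if $x$ does not occur in $C$ and
\begin{enumerate}
\item $x'<x<C$ for some variable $x'$ occurring in $C$, or
\item $C'<C<x$ for some clause $C'$ in which $x$ occurs.
\end{enumerate}
The order is a \emph{$k$-interval ordering} if no clause has more than $k$ gaps.
\end{definition}

For $k=0$ this is the characterization of interval bigraphs by Hell and Huang \cite{HH}. We work with the ordering only.

We assume that no clause is empty. (An empty clause makes the count zero and contributes nothing to \textsc{MaxSAT}, and deleting it creates no gaps.) As in the bound of \cite{GPST}, arithmetic operations have unit cost. We only add and compare, and the numbers involved are counts up to $2^n$ and weights of sets of clauses.

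\section{Sweeping a $k$-interval Ordering}

The following statement contains the main theorem of \cite{GPST}.

\begin{theorem}\label{main}
For a CNF formula with $m$ clauses and $n$ variables, supplied with a $k$-interval ordering, \#SAT and weighted \textsc{MaxSAT} can be solved in time $\bigoh(m^22^kn)$.
\end{theorem}

We prove the combinatorial part here and give the algorithm in Section~\ref{sec:proof}. Number the variables \emph{from the top}, so that $x_1>x_2>\dots>x_n$.

\begin{definition}
Let $\tau$ be an assignment of $x_1,\dots,x_i$, where $0\le i\le n$. A clause is \emph{pending} if $\tau$ makes none of its literals true and leaves at least one of its variables unassigned. We write $\pend(\tau)$ for the set of pending clauses.
\end{definition}

\begin{lemma}\label{few}
In a $k$-interval ordering, for each $i$, the assignments $\tau$ of $x_1,\dots,x_i$ give at most $m2^k+1$ distinct sets $\pend(\tau)$.
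\end{lemma}

\begin{proof}
Every nonempty set has a highest clause. So fix a clause $C$, and consider the assignments $\tau$ whose highest pending clause is $C$. It suffices to show that they give at most $2^k$ sets.

Let $X$ be the set of those variables among $x_1,\dots,x_i$ that occur in some clause $C'\le C$. No clause above $C$ is pending, so $\pend(\tau)$ is determined by the values of $\tau$ on $X$. The variables of $X$ that occur in $C$ have forced values, because $\tau$ makes no literal of $C$ true. Every other variable $x\in X$ is a gap of $C$:
\begin{itemize}
\item Suppose $x<C$. Being pending, $C$ has an unassigned variable $x'$. Unassigned variables lie below assigned ones, so $x'<x<C$, which is Condition~1.
\item Suppose $x>C$. By the definition of $X$, the variable $x$ occurs in a clause $C'<C$. So $C'<C<x$, which is Condition~2.
\end{itemize}
Hence all but at most $k$ values on $X$ are forced, which leaves at most $2^k$ possibilities.
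\end{proof}

The direction of the sweep matters. For the clauses $C_j=y_j\lor z$, the ordering $y_1<C_1<\dots<y_m<C_m<z$ has no gaps. Yet if we assign $y_1,\dots,y_m$ first, any of the $2^m$ sets of clauses can be left pending.

\section{Proof of Theorem \ref{main}}\label{sec:proof}

It remains to turn Lemma~\ref{few} into an algorithm. We do so by representing assignments as paths through the sets of pending clauses.

\begin{proof}
We build a digraph with layers $0,\dots,n$. Layer $i$ has one node for each distinct set $\pend(\tau)$, where $\tau$ assigns $x_1,\dots,x_i$. Thus layer $0$ is a single node $s$, the set $\cla$, and layer $n$ is a single node $t$, the empty set. For each node $P$ of layer $i-1$ and each $b\in\{0,1\}$ put
\begin{align*}
U&=\{C\in P:\text{setting $x_i=b$ makes no literal of $C$ true}\},\\
L&=\{C\in U:\text{$x_i$ is the lowest variable of $C$}\}.
\end{align*}
Draw an arc with label $b$ from $P$ to the node $U\setminus L$ of layer $i$, keeping parallel arcs. We say that this arc \emph{loses} the clauses in $L$.

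Suppose $P=\pend(\tau)$, and let $\tau'$ extend $\tau$ by $x_i=b$. By the definition of pending, $U\setminus L=\pend(\tau')$, and $L$ consists of exactly those clauses with lowest variable $x_i$ that $\tau'$ falsifies. So the nodes of layer $i$ are precisely the heads of the arcs leaving layer $i-1$. Moreover, reading off labels is a bijection between $s$--$t$ paths and assignments of $\var$. A path loses each clause falsified by its assignment exactly once, and loses no other clause.

Therefore \#SAT asks for the number of $s$--$t$ paths that lose nothing, and weighted \textsc{MaxSAT} asks for an $s$--$t$ path that loses the least weight. Set $N(s)=1$ and $W(s)=0$, and compute layer by layer
\[
N(Q)=\sum_{\substack{\text{arcs }P\to Q\\ \text{losing }\emptyset}}N(P),
\qquad
W(Q)=\min_{\substack{\text{arcs }P\to Q\\ \text{losing }L}}\bigl(W(P)+w(L)\bigr).
\]
The number of satisfying assignments is $N(t)$. Tracing the minima back from $t$ gives an optimal assignment for \textsc{MaxSAT}.

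For the running time, store clause sets as vectors of $m$ bits. In time $\bigoh(mn)$ we find, for every $i$, the clauses containing $x_i$, those containing $\neg x_i$, and those with lowest variable $x_i$. We then generate each layer from the previous one, keeping its nodes in a binary trie of depth $m$. For each arc it takes time $\bigoh(m)$ to compute $U$, $L$ and $w(L)$, to find or insert the head in the trie, and to update $N$ and $W$. By Lemma~\ref{few} there are at most $2n(m2^k+1)$ arcs, so the total is $\bigoh(m^22^kn)$.
\end{proof}

\section{Inserting Clauses into a Linear Order}

The algorithm above never looks at $k$ or at the positions of the clauses. Given just an order of the variables, it runs in time $\bigoh(m^22^kn)$ for the least $k$ such that this order extends to a $k$-interval ordering. In particular, a variable order and a clause order need not be merged first, as they are in \cite{GPST}. Should one want to know this least $k$, it can be found by a variant of the greedy merging strategy of \cite{GPST}.

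\begin{theorem}\label{insert}
Given a CNF formula and a total order of its variables, we can find in polynomial time an extension to a $k$-interval ordering with $k$ as small as possible.
\end{theorem}

\begin{proof}
Every extension is an $n$-interval ordering, so it suffices to try $q=0,\dots,n$ and look for a $q$-interval extension. We build it from the top down. With the variable order fixed, the gaps of a clause depend only on the \emph{set} of variables and clauses below it. So we can count the gaps that an unplaced clause would have if it were placed next. If some clause would have at most $q$ gaps, place it. Otherwise place the highest unplaced variable, and fail if only clauses remain. This takes polynomial time, and a completed run yields a $q$-interval extension.

Conversely, suppose that some $q$-interval extension $\pi$ agrees with the placements made so far, and let $R\neq\emptyset$ be the set of unplaced elements. If we next place a clause $C$, move $C$ up in $\pi$ to the top of $R$. There it has at most $q$ gaps. Every other clause has the same variables below it as before, and no new clause below it, so it gains no gap. If we can place no clause, then the top element of $R$ in $\pi$ must be a variable, and it is the one we place. In both cases some $q$-interval extension agrees with the new placement as well. By induction, the run succeeds whenever a $q$-interval extension exists.
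\end{proof}

\section{Discussion}

A $k$-interval ordering, read from the top, leaves so few sets of pending clauses that we can simply list them. The base $2$ in Theorem~\ref{main} is optimal under the Strong Exponential Time Hypothesis \cite{IP}. Indeed, every ordering of a formula is an $n$-interval ordering, so time $(2-\varepsilon)^k(m+n)^{\bigoh(1)}$ for some $\varepsilon>0$ would give time $(2-\varepsilon)^n(m+n)^{\bigoh(1)}$ for satisfiability in general. (The same reduction is used in \cite{GPST} to show hardness for general constraint satisfaction.) We close with two questions.

\begin{itemize}
\item Our digraph has $\bigoh(m2^kn)$ arcs, and we spend time $\bigoh(m)$ on each. Is there an equally simple algorithm without this extra factor?
\item What can be done when no order is given? Deciding whether a $1$-interval ordering exists is NP-hard \cite{GPST}, but an approximation would suffice. If a $k$-interval ordering exists, can we find in fixed-parameter time a variable order that extends to an $f(k)$-interval ordering, for some function $f$?
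\end{itemize}

\end{document}
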